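# Exact Worst-Case Cost and Minimax Optimality of Decentralized Integral Control in the DC Power Flow Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far decentralized integral control can be from economic dispatch in the DC power flow model. Zhang and Modiano bounded the steady-state excess cost after a step $\Delta p$ at one of $n$ buses by $4nh(\Delta p)^2/(b\lambda_2)$, where $h$ is the gain, $b$ the smallest susceptance and $\lambda_2$ the algebraic connectivity. We show that on every network the exact worst case is $hR(\Delta p)^2/8$ for quadratic costs, and $hR(\Delta p)^2/4$ for strictly convex costs minimized at the initial operating point. Here $R$ is the largest effective resistance between two buses. These values are smaller by factors of at least $16n$ and $8n$. The bounds extend to multi-bus perturbations that converge to a strictly feasible limit, and they become quadratic in $h$ for strongly convex costs.

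We also prove a matching converse, with the worst case taken over convergent perturbations. It covers all deterministic controllers that use only the local frequency and cost, settle under every such perturbation, and have a mean step response time no longer than that of integral control. None has a smaller worst-case excess cost. For fixed quadratic costs known to all buses, the best achievable excess is of order $T^{-2}$ when the permitted response time $T$ is large.

## I. Introduction

Renewable generation makes the net load of a power grid harder to predict. After each change, droop control arrests the frequency excursion, secondary control removes the remaining deviation, and economic dispatch moves the extra generation to the cheapest units. Frequent changes make it attractive to merge the last two tasks into one feedback loop.

The usual ways of doing so need a communication network. Primal-dual controllers exchange multipliers [2], averaging-based integral controllers exchange marginal costs [3], and gather-and-broadcast controllers distribute a common price [4].

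Without communication, the standard controllers give up part of one objective. Droop control [5] and leaky integral control [6] can equalize marginal costs, but they leave a frequency error. Pure integral control removes that error [3], [6], but its dispatch is generally suboptimal [5] and it is sensitive to measurement bias [4]. Liu and Dvorkin [7] recently obtained optimal dispatch from a frequency-based price, in a model where all buses share a single frequency.

Our starting point is the work of Zhang and Modiano [1]. They let every bus integrate its own frequency deviation into a price, using a common gain $h$, and proved that the excess cost is at most $4nh(\Delta p)^2/(b\lambda_2)$. To our knowledge this is the best published guarantee for the controller. They also observed that a smaller gain slows the response. This leaves two questions: how large the excess really is, and whether another communication-free controller has a smaller excess at the same speed.

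This paper answers both questions for the DC model with exact measurements. We compute the worst-case excess of integral control on every network. We then prove that it is the smallest possible among deterministic frequency-only controllers that handle all convergent perturbations with at most the same mean response time. The competitors may be nonlinear and time-varying, and may know the network.

Section II sets up the model. Section III analyzes integral control, and Section IV proves the converse results. Section V treats partial communication and sinusoidal power flows. Section VI evaluates the bounds on examples, and Section VII concludes.

## II. Model

The grid is a connected graph with $n\ge2$ buses and line susceptances $B_{jk}>0$. Let $L$ be its weighted Laplacian, $L^+$ the pseudo-inverse, $e_j$ the $j$-th unit vector, and $\mathbf 1$ the all-one vector. Treating susceptances as conductances, define the effective resistances

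$$R_{jk}=(e_j-e_k)^\top L^+(e_j-e_k),\qquad R_k=\max_jR_{jk},\qquad R=\max_kR_k .$$

The system starts at a balanced equilibrium with angles $\theta^0$. Let $y=\theta^0-\theta$ be the vector of *phase lags*, so that the frequency deviation is $\omega=-\dot y$. Let $d(t)$ be the increase in uncontrollable net load and $u(t)$ the controllable generation. The generator and load equations of [1] become

$$M\ddot y+D\dot y+Ly+u=d(t),\qquad y(0)=0,\quad M\dot y(0)=0. \tag{1}$$

The matrices $M$ and $D$ are diagonal. The inertia $M_j$ is positive at generators and zero at loads, and every $D_j$ is positive. We write $D_\Sigma=\sum_jD_j$. The signals $d$ and $u$ are piecewise continuous.

**Costs.** Bus $j$ chooses $u_j$ in a closed interval $I_j$ containing $0$. Its cost $f_j:I_j\to[0,\infty)$ is continuous and strictly convex, satisfies $f_j(0)=0$, and grows superlinearly in any unbounded direction of $I_j$. The total cost is $F(u)=\sum_jf_j(u_j)$. The supply function

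$$g_j(v)=\arg\min_{w\in I_j}\{f_j(w)-vw\}$$

is continuous and nondecreasing. It vanishes at $0$ and tends to the endpoints of $I_j$ as $v\to\pm\infty$.

Let $a_j\in[0,\infty]$ be the largest number for which $f_j(w)-a_jw^2/2$ is convex on $I_j$, and put

$$A=\sum_j1/a_j .$$

An *uncontrollable* bus has $I_j=\{0\}$ and $a_j=\infty$. The costs are *quadratic* if every other bus has $I_j=\mathbb R$ and $f_j(w)=a_jw^2/2$.

**Perturbations.** A perturbation is *admissible* if $d(t)$ converges to a limit $\bar d$ whose total $\Delta=\mathbf 1^\top\bar d$ is in the interior of $\sum_jI_j$. It is a *step* if $d(t)=\bar d$ for all $t\ge0$. We measure size by the norm

$$\|x\|=\max\Big\{\sum_jx_j^+,\ \sum_jx_j^-\Big\}=\tfrac12\big(\|x\|_1+|\mathbf 1^\top x|\big),$$

where $x^\pm$ are the positive and negative parts. A change $\Delta p$ at one bus has size $|\Delta p|$. The Euclidean norm is written $|x|$.

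**Objectives.** Economic dispatch minimizes $F(u)$ subject to $\mathbf 1^\top u=\Delta$. Its solution is $u_j^*=g_j(\mu)$, where the price $\mu$ solves $\sum_jg_j(\mu)=\Delta$. In particular, no two entries of $u^*$ have opposite signs.

A trajectory *settles* if $\omega\to0$, $M\dot\omega\to0$, and $u(t)$ has a limit $\bar u$. Then $Ly\to\bar d-\bar u$ by (1), so $\mathbf 1^\top\bar u=\Delta$. The *gap* of the trajectory is $F(\bar u)-F(u^*)$.

## III. Cost of decentralized integral control

The controller of [1] is

$$\dot v_j=-h\omega_j,\qquad v_j(0)=0,\qquad u_j=g_j(v_j), \tag{2}$$

with $h>0$. For quadratic costs it reads $\dot u_j=-(h/a_j)\omega_j$. Define

$$\sigma=\frac{hAR}{4},\quad s=\min\{\sigma,1\},\quad \kappa_c=\frac{\sigma}{2(1+2\sigma)}\le\frac14,\quad \kappa_q=\frac{s}{2(1+s)^2}\le\frac18, \tag{3}$$

with $\kappa_c=1/4$ when $A=\infty$. Both constants are nondecreasing in $\sigma$.

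**Theorem 1.** *Consider (1) under the control (2).*

*(a) For every admissible perturbation, every trajectory settles and has gap at most $\kappa_c\,hR\|\bar d\|^2$. For quadratic costs the gap is at most $\kappa_q\,hR\|\bar d\|^2$.*

*(b) Fix a step $\Delta p$ at bus $k$. The supremum of the gap over all costs for which the step is admissible equals $hR_k(\Delta p)^2/4$. Over quadratic costs it equals $hR_k(\Delta p)^2/8$, even if every $a_j$ is required to be finite.*

The constants in (a) are also exact for every network, $h$ and $A$. This is part of Theorem 2.

*Remark 1.* Let $b$ be the smallest susceptance and $\lambda_2$ the algebraic connectivity of the unweighted graph. The second eigenvalue of $L$ is at least $b\lambda_2$, so $R\le2/(b\lambda_2)$. Theorem 1 therefore improves the bound of [1] by a factor of at least $16n$ for quadratic costs and $8n$ in general. On a path with equal susceptances, the dependence on $n$ drops from cubic to linear.

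*Remark 2.* Both constants in (3) are at most $\sigma/2$. For strongly convex costs, the gap is thus at most $h^2AR^2\|\bar d\|^2/8$, which is quadratic in the gain.

We first establish convergence and an estimate involving $R$, and then prove the theorem.

### A. Preliminaries and intuition

Integrating (2) gives $v=hy$, as noted in [1]. Shipping power between two buses requires a difference in phase lag, and hence a difference in price. Suppose that a load $\delta$ appears at bus $k$ and a cheaper bus $j$ supplies $w$ of it. The two prices differ by $hR_{jk}w$, and the remaining $\delta-w$ units are produced at the higher price. For nearly linear costs the loss is $hR_{jk}w(\delta-w)$, whose maximum is $hR_{jk}\delta^2/4$.

The first lemma adapts the energy function of [3], [6] and the cross-term technique of [8] to time-varying loads and general supply functions.

**Lemma 1.** *For every admissible perturbation, solutions of (1) and (2) exist for all time and settle. The equations*

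$$L\bar y+\bar u=\bar d,\qquad \bar u_j=g_j(h\bar y_j) \tag{4}$$

*are solvable and determine $\bar u=\lim u(t)$ uniquely. The distance from $y(t)$ to the set of solutions $\bar y$ tends to zero.*

*Proof.* Put $\rho(t)=d(t)-\bar d$ and

$$W(y)=\tfrac12y^\top Ly-\bar d^\top y+\sum_j\int_0^{y_j}g_j(h\tau)\,d\tau .$$

The closed loop is $M\ddot y+D\dot y+\nabla W(y)=\rho$, and (4) says that $\nabla W(\bar y)=0$.

The function $W$ is convex and continuously differentiable. It tends to infinity along every ray from the origin. In the directions $\pm\mathbf 1$ this follows from admissibility. In all other directions the first term grows quadratically and the integrals are nonnegative. Hence $W$ has compact sublevel sets and a minimizer $\bar y$. By convexity, $|y-\bar y|\le c_0(1+W(y)-W(\bar y))$ for some constant $c_0$.

If $\bar y'$ is another minimizer, monotonicity of the $g_j$ gives

$$0=(\bar y-\bar y')^\top(\nabla W(\bar y)-\nabla W(\bar y'))\ge(\bar y-\bar y')^\top L(\bar y-\bar y').$$

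Thus minimizers differ by multiples of $\mathbf 1$, and $\bar u=\bar d-L\bar y$ is unique.

Let $\xi=y-\bar y$, choose $\epsilon>0$ with $3\epsilon M\preceq D$, and define

$$H=\tfrac12\dot y^\top M\dot y+W(y)-W(\bar y),\qquad U=H+\epsilon\big(\xi^\top M\dot y+\tfrac12\xi^\top D\xi\big).$$

Completing the square in $\xi$ shows that $U\ge\frac23H\ge0$. Along a solution,

$$\dot H=-\dot y^\top D\dot y+\rho^\top\dot y\le-\tfrac12\dot y^\top D\dot y+\tfrac12\rho^\top D^{-1}\rho. \tag{5}$$

Local solutions exist by Peano's theorem, and (5) prevents escape in finite time.

The bracket in $U$ has derivative $\dot y^\top M\dot y-\xi^\top\nabla W(y)+\xi^\top\rho$. Also $\xi^\top\nabla W(y)\ge W(y)-W(\bar y)$. Since $\rho\to0$, for large $t$ we obtain

$$\dot U\le-\epsilon H+\epsilon c_0(1+H)|\rho|+\tfrac12\rho^\top D^{-1}\rho\le-\tfrac\epsilon2H+o(1). \tag{6}$$

The function $U$ is bounded on $\{H\le1\}$, and for large $t$ it decreases whenever $H>1$. It therefore has a finite upper bound $U_{\max}$ along the solution.

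Fix $\ell>0$. Integrating (6) over $[t-\ell,t]$ shows that $H\le2U_{\max}/(\epsilon\ell)+o(1)$ somewhere in that interval. By (5), the same estimate holds at time $t$. As $\ell$ is arbitrary, $H\to0$.

Consequently $y$ approaches the compact set of minimizers, $u\to\bar u$, $\nabla W(y)\to0$, and the generator frequency deviations vanish. The closed-loop equation then shows that the load frequency deviations and $M\ddot y$ vanish too. ∎

For $x\perp\mathbf 1$, define the norm $|x|_L=(x^\top L^+x)^{1/2}$. The vector

$$z=\bar d-u^*$$

describes the power transfer that optimal dispatch requires.

**Lemma 2.** *Every $x\perp\mathbf 1$ satisfies $|x|_L\le\sqrt R\,\|x\|$. Moreover, $|z|_L\le\sqrt R\,\|\bar d\|$. If $\bar d$ is supported at bus $k$, then $|z|_L\le\sqrt{R_k}\,\|\bar d\|$.*

*Proof.* For $x\ne0$, write $x=\sum_{i,j}x_i^+x_j^-(e_i-e_j)/\|x\|$. The coefficients sum to $\|x\|$, so the triangle inequality gives the first claim.

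If $u^*\ge0$, then $z^+\le\bar d^+$. If $u^*\le0$, then $z^-\le\bar d^-$. Since $z\perp\mathbf 1$, either case gives $\|z\|\le\|\bar d\|$, and the second claim follows.

For the last claim, write $z=\sum_ju_j^*(e_k-e_j)$ and use $\sum_j|u_j^*|=\|\bar d\|$. ∎

### B. Proof of Theorem 1

We compare the steady state with the optimum through its first-order condition and then complete a square. The same device is used for the price of anarchy in congestion games [9].

Take a solution of (4), and set

$$x=\bar u-u^*,\qquad r=|x|_L,\qquad \zeta=|z|_L,\qquad q=\tfrac12\sum_ja_jx_j^2 .$$

Uncontrollable buses have $x_j=0$ and are omitted from the sum. Since $L\bar y=z-x$ and $x\perp\mathbf 1$,

$$\bar y^\top x=(z-x)^\top L^+x\le r(\zeta-r). \tag{7}$$

If $A<\infty$, the Cauchy–Schwarz inequality gives $4\|x\|^2=\|x\|_1^2\le2Aq$. By Lemma 2,

$$q\ge\frac{2r^2}{AR}=\frac{hr^2}{2\sigma}. \tag{8}$$

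For $A=\infty$, this says only that $q\ge0$.

The value $\bar u_j$ minimizes $f_j(w)-h\bar y_jw$ on $I_j$, and this function is strongly convex with modulus $a_j$. Comparing with $w=u_j^*$ and summing over $j$ yields

$$F(\bar u)-F(u^*)\le h\bar y^\top x-q\le h\Big[r\zeta-\Big(1+\frac1{2\sigma}\Big)r^2\Big]\le\kappa_ch\zeta^2. \tag{9}$$

For quadratic costs, $a_ju_j^*=\mu$ and $a_jx_j=h\bar y_j-\mu$ at every controllable bus. The gap therefore equals $q$, and $2q=h\bar y^\top x$. By (7) and (8),

$$hr^2/\sigma\le2q\le hr(\zeta-r).$$

Hence $r\le\sigma\zeta/(1+\sigma)$. On this range the maximum of $r(\zeta-r)$ occurs at $r=s\zeta/(1+s)$, so

$$F(\bar u)-F(u^*)\le\kappa_qh\zeta^2. \tag{10}$$

Together with Lemmas 1 and 2, inequalities (9) and (10) prove (a) and the upper bounds in (b).

For the lower bounds in (b), assume by symmetry that $\bar d=\delta e_k$ with $\delta=|\Delta p|$. Choose $j$ with $R_{jk}=R_k$, and make all buses other than $j$ and $k$ uncontrollable. For $\epsilon>0$, take $I_j=I_k=\mathbb R$, $f_j(w)=\epsilon w^2/2$, and either

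$$f_k(w)=\tfrac12hR_k\delta|w|+\tfrac12\epsilon w^2\qquad\text{or}\qquad f_k(w)=\tfrac12(hR_k+\epsilon)w^2 .$$

In both cases $f_k'(\delta/2)-f_j'(\delta/2)=hR_k\delta/2$. Thus $\bar u_j=\bar u_k=\delta/2$ solves (4), with $\bar y$ equal to $\frac\delta2L^+(e_k-e_j)$ plus a suitable multiple of $\mathbf 1$. The gap is at least $f_k(\delta/2)-f_j(\delta)$. As $\epsilon\to0$, this tends to $hR_k\delta^2/4$ in the first case and $hR_k\delta^2/8$ in the second.

Finally, for quadratic costs the gap equals $\frac{h^2}2\sum_i\bar y_i^2/a_i-\Delta^2/(2A)$, where $\bar y=(L+h\operatorname{diag}(1/a_i))^{-1}\bar d$. This is continuous in the nonzero, nonnegative vector $(1/a_i)_i$. The supremum is therefore the same over finite coefficients. ∎

## IV. Limits of control without communication

We now compare (2) with arbitrary alternatives. A *local scheme* gives each bus a deterministic causal rule that produces $u_j(t)\in I_j$ from the history of $\omega_j$. The rule may be nonlinear, use a common clock, and have unlimited memory. It may depend on $L$, $M$, $D$ and the bus's own cost and capacity.

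For a step with $\Delta\neq0$, we measure speed by the *mean response time*

$$T=\frac1\Delta\int_0^\infty\big(\Delta-\mathbf 1^\top u(t)\big)\,dt,$$

understood as an improper integral. An imbalance $\Delta e^{-t/\tau}$ has $T=\tau$. Summing (1) over the buses and integrating shows that, on a settling trajectory,

$$T\Delta=\lim_{t\to\infty}\mathbf 1^\top Dy(t) \tag{11}$$

whenever either side exists.

We constrain the speed only on a small family of steps. Call a step *transfer-free* if $\bar d_j=g_j(\mu)$ for all $j$, where $\mu\ne0$ is the only price with $\sum_jg_j(\mu)=\Delta$. Such a step is admissible and has $u^*=\bar d$. The only solution of (4) is then $\bar y=\mu\mathbf 1/h$, so integral control has $T=D_\Sigma\mu/(h\Delta)$.

**Definition.** A scheme is *$h$-fast* on a class of costs if the following hold for all costs in the class.

1. For every admissible perturbation, a closed-loop trajectory exists on $[0,\infty)$, and all such trajectories settle.
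2. For every transfer-free step, $T$ exists and $|T|\le D_\Sigma\mu/(h\Delta)$.

Integral control with gain $h$ is $h$-fast on every class.

**Theorem 2.** *Fix a network, $h>0$, $\delta>0$ and $A_0\in(0,\infty]$, and evaluate (3) at $A=A_0$. Consider the worst-case gap over all costs with $A\le A_0$ and all admissible perturbations with $\|\bar d\|\le\delta$. Its minimum over local schemes that are $h$-fast on this class is*

$$\kappa_c\,hR\delta^2 .$$

*For the class of quadratic costs with $A\le A_0$, the minimum is $\kappa_q\,hR\delta^2$. The controller (2) attains both minima.*

Theorem 2 uses the fact that a bus does not know the other costs. The next theorem removes this restriction. Fix quadratic costs with all $a_j$ finite, and let $\Lambda=\operatorname{diag}(a_j)$ and $K=\Lambda^{1/2}L\Lambda^{1/2}$. Condition 2 becomes

$$|T|\le T_h:=\frac{D_\Sigma}{hA}.$$

The gap of any balanced dispatch $\bar u$ is $F(\bar u-u^*)$. Under integral control, (4) gives $z=(I+L\Lambda/h)(\bar u-u^*)$, so the gap is exactly

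$$Q_h(z)=\tfrac12\big|(I+K/h)^{-1}\Lambda^{1/2}z\big|^2 .$$

A *transfer guarantee* for a scheme is a continuous function $Q$ on $\mathbf 1^\perp$, with $Q(tz)=t^2Q(z)$ for all real $t$, such that every admissible perturbation has gap at most $Q(\bar d-u^*)$. We call it *nontrivial* if $Q(z)<F(z)$ for the transfer $z$ of at least one single-bus perturbation. In words, it promises something better than letting that bus absorb the whole change. The function $Q_h$ is a nontrivial transfer guarantee for (2).

**Theorem 3.** *Fix quadratic costs with all $a_j$ finite. Consider an $h$-fast local scheme whose rules may depend on all the costs.*

*(a) Its worst-case gap over admissible perturbations with $\|\bar d\|\le\delta$ is at least $c\min\{1,h^2\}\delta^2$, where $c>0$ depends only on $L$ and $\Lambda$.*

*(b) Every nontrivial transfer guarantee $Q$ for the scheme satisfies $Q(z)\ge Q_h(z)$ for all $z\perp\mathbf 1$.*

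*Remark 3.* By (a) and Remark 2, the best achievable gap is of order $\delta^2/T_h^2$ for large $T_h$. Part (b) gives an exact tradeoff. Let $\gamma_2$ be the smallest positive eigenvalue of $K$, and let $0<\alpha<1$. Since $\max_{z}Q_h(z)/F(z)=(1+\gamma_2/h)^{-2}$, some $h$-fast scheme guarantees

$$F(\bar u)-F(u^*)\le\alpha^2\big(F(\bar d)-F(u^*)\big)$$

for all admissible perturbations if and only if $T_h\ge\dfrac{D_\Sigma}{A\gamma_2}\Big(\dfrac1\alpha-1\Big)$.

*Remark 4.* The perturbations in the lower bounds converge but need not be steps. They are built from the scheme's own step responses, and they converge exponentially if those responses and their derivatives do. We make no claim about schemes that are required to work only for exact steps.

### A. Preliminaries and intuition

A bus cannot distinguish two situations that produce the same local frequency. We can therefore combine local histories from different experiments and find a load that makes the combination a true trajectory. This kind of indistinguishability argument is standard in distributed computing [10].

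**Lemma 3.** *Under an $h$-fast scheme, the phase lags following a transfer-free step at price $\mu$ converge to a vector $\bar y$ with $|\mathbf 1^\top D\bar y|/D_\Sigma\le|\mu|/h$. If also $\bar u=\bar d$, then $\bar y=Y\mathbf 1$ with $|Y|\le|\mu|/h$.*

*Proof.* The vector $Ly$ converges to $\bar d-\bar u$, and $\mathbf 1^\top Dy$ converges by (11). The linear map $y\mapsto(Ly,\mathbf 1^\top Dy)$ is injective, so $y$ converges. The inequality is condition 2. If $\bar u=\bar d$, then $L\bar y=0$. ∎

**Lemma 4.** *Take finitely many settling trajectories with convergent phase lags. Assign to each controllable bus its pair $(y_j,u_j)$ from one of them, in which it used the same rule. Assign to each uncontrollable bus $u_j=0$ and a linear combination of its own phase lags in these trajectories. The resulting signals are a settling closed-loop trajectory for a perturbation with limit $\bar d=\bar u+L\bar y$.*

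*Proof.* Define $d(t)=M\ddot y+D\dot y+Ly+u$. This function is piecewise continuous, and (1) holds together with its initial conditions. Every bus obeys its rule. Since $M$ and $D$ are diagonal, the first two terms tend to zero bus by bus. ∎

In every use below some $I_j$ equals $\mathbb R$, so the new perturbation is admissible.

### B. Proof of Theorem 2

The upper bounds follow from Theorem 1(a). For the lower bounds we may assume $A_0<\infty$, since the remaining case follows by letting $A_0$ grow.

Consider the cost $f(x)=c|x|+ax^2/2$ on $\mathbb R$ and an output level $w$, chosen as follows.

| Class | $a$ | $w$ | $c$ |
|---|---|---|---|
| General | $hR/(2\sigma)$ | $\sigma\delta/(1+2\sigma)$ | $hRw/2$ |
| Quadratic | $hR/(2s)$ | $s\delta/(1+s)$ | $0$ |

Let $\mu=f'(w)=c+aw$, and let $\kappa$ be $\kappa_c$ or $\kappa_q$, respectively. Substitution gives

$$\frac2a\le A_0,\qquad w+\frac{2\mu}{hR}=\delta,\qquad 2f(w)=\kappa hR\delta^2. \tag{12}$$

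Choose buses $i,j$ with $R_{ij}=R$, and run two experiments. In the first, only bus $i$ is controllable, its cost is $f$, and the step is $we_i$. In the second, only bus $j$ is controllable, its cost is $f$, and the step is $-we_j$. These steps are transfer-free, with prices $\mu$ and $-\mu$. Power balance forces $\bar u=\bar d$ in each. By Lemma 3, their phase lags satisfy

$$y^{(1)}\to Y_1\mathbf 1,\qquad y^{(2)}\to Y_2\mathbf 1,\qquad |Y_1|,|Y_2|\le\mu/h .$$

Now give both $i$ and $j$ the cost $f$, leaving the other buses uncontrollable. By (12), these costs belong to the class. Let $\phi$ be the vector with

$$L\phi=(e_i-e_j)/R,\qquad\phi_i=1,\qquad\phi_j=0 .$$

Set $y_k=\phi_ky_k^{(1)}+(1-\phi_k)y_k^{(2)}$ for every $k$. Take $u_i$ from the first experiment and $u_j$ from the second. By Lemma 4, this is a trajectory with

$$\bar u=w(e_i-e_j),\qquad \bar d=w(e_i-e_j)+(Y_1-Y_2)L\phi .$$

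Since $\|L\phi\|=1/R$, (12) gives $\|\bar d\|\le w+2\mu/(hR)=\delta$. The total of $\bar d$ is zero, so $u^*=0$. The gap is therefore $2f(w)=\kappa hR\delta^2$. ∎

### C. Proof of Theorem 3

**Part (a).** Denote the worst-case gap by $\varepsilon^2$, which we may assume finite. Constants in $O(\cdot)$ depend only on $L$ and $\Lambda$. Put $N=\lceil4L_{11}/(Ah)\rceil$, and apply the transfer-free steps with prices

$$\mu_l=\frac{l\delta}{2A(N+1)},\qquad l=1,\dots,N+1 .$$

Each has size at most $\delta/2$, so its final dispatch is $\mu_l\Lambda^{-1}\mathbf 1+O(\varepsilon)$. Its final phase lags satisfy $L\bar y=O(\varepsilon)$. By Lemma 3, they equal $Y_l\mathbf 1+O(\varepsilon)$, where the $D$-weighted average $Y_l$ satisfies $|Y_l|\le\delta/(2Ah)$. There are thus indices $l\ne m$ with

$$|Y_l-Y_m|\le\frac{\delta}{AhN}\le\frac{\delta}{4L_{11}} .$$

Apply Lemma 4, taking bus 1 from experiment $l$ and all other buses from experiment $m$. The new trajectory has $\|\bar u\|\le\delta/2+O(\varepsilon)$ and $L\bar y=(Y_l-Y_m)Le_1+O(\varepsilon)$. Since $\|Le_1\|=L_{11}$,

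$$\|\bar d\|\le\tfrac34\delta+O(\varepsilon).$$

If $\|\bar d\|>\delta$, then $\delta=O(\varepsilon)$ and we are done. Otherwise the new gap is at most $\varepsilon^2$, which implies $a_1\bar u_1-a_2\bar u_2=O(\varepsilon)$. This difference also equals $\mu_l-\mu_m+O(\varepsilon)$. Hence $\delta/(N+1)=O(\varepsilon)$, and (a) follows from $N+1\le2+4L_{11}/(Ah)$.

**Part (b).** We show that the final prices of the scheme on transfer-free steps are a Lipschitz function of the final phase lag. We then find a point where this function has slope at least $h$ in magnitude, and linearize there.

For $v\in\mathbb R^n$, define

$$\Pi v=\Lambda^{-1}\Big(v-\frac{\mathbf 1^\top\Lambda^{-1}v}{A}\mathbf 1\Big).$$

This is the dispatch $\Lambda^{-1}v$ minus the optimal dispatch with the same total.

*Step 1: combining histories.* A transfer-free step has $z=0$, so its gap is at most $Q(0)=0$. Thus $\bar u=\bar d$, and Lemma 3 gives $\bar y=Y(\mu)\mathbf 1$ with $|Y(\mu)|\le|\mu|/h$. If there are several trajectories, fix one for each $\mu$.

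Let $P$ be the closure of $\{(Y(\mu),\mu):0<|\mu|\le1\}$. It is a compact subset of $[-1/h,1/h]\times[-1,1]$, and its second projection is all of $[-1,1]$.

By Lemma 4, each bus $j$ can be given the history associated with its own price $v_j$. The resulting trajectory has $\bar u-u^*=\Pi v$ and $\bar d-u^*=\Pi v+L\bar y$. The guarantee and the continuity of $Q$ give

$$F(\Pi v)\le Q(\Pi v+Ly)\quad\text{whenever }(y_j,v_j)\in P\text{ for all }j. \tag{13}$$

*Step 2: a Lipschitz graph.* By nontriviality, $Q(\Pi e_k)<F(\Pi e_k)$ for some $k$. By continuity, there is $\beta_0>0$ such that

$$Q(\Pi e_k+\beta Le_k)<F(\Pi e_k)\qquad\text{for }|\beta|<\beta_0 .$$

Take $(Y,\mu),(Y',\mu')\in P$ with $\mu\ne\mu'$. In (13), assign the first point to bus $k$ and the second to all other buses. Dividing by $(\mu-\mu')^2$ gives

$$F(\Pi e_k)\le Q\Big(\Pi e_k+\frac{Y-Y'}{\mu-\mu'}Le_k\Big).$$

Hence $|Y-Y'|\ge\beta_0|\mu-\mu'|$. It follows that $P$ is the graph of a Lipschitz function $\psi$ from a compact set $Z\subseteq[-1/h,1/h]$ onto $[-1,1]$. Extend $\psi$ to a Lipschitz function on $\mathbb R$.

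*Step 3: a point of large slope.* We use three standard facts [11]. A Lipschitz function is differentiable almost everywhere. The Lebesgue measure of $\psi(Z)$ is at most $\int_Z|\psi'|$. Almost every point of $Z$ is a point of density one.

Here $\int_Z|\psi'|\ge2$, while $Z$ has measure at most $2/h$. Thus $|\psi'|\ge h$ on a subset of $Z$ of positive measure. Choose a density point $Y_0$ of $Z$ in this subset, and put $\beta=1/\psi'(Y_0)$. Then $|\beta|\le1/h$.

*Step 4: linearization.* Fix $x\perp\mathbf 1$. Since $Y_0$ is a density point, as $t\to0$ we can choose $y_j\in Z$ with

$$y_j=Y_0+t\beta a_jx_j+o(t).$$

The corresponding prices are $v_j=\psi(y_j)=\psi(Y_0)+ta_jx_j+o(t)$. Substitute these into (13), using $\Pi\mathbf 1=L\mathbf 1=0$ and $\Pi\Lambda x=x$. Dividing by $t^2$ and letting $t\to0$ gives

$$F(x)\le Q\big((I+\beta L\Lambda)x\big). \tag{14}$$

By (14) and $Q(0)=0$, the map $I+\beta L\Lambda$ is injective on $\mathbf 1^\perp$. It is therefore a bijection of that space.

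Given $z\perp\mathbf 1$, write $z=(I+\beta L\Lambda)x$, so that $\Lambda^{1/2}z=(I+\beta K)\Lambda^{1/2}x$. Every eigenvalue $\gamma\ge0$ of the symmetric matrix $K$ satisfies $|1+\beta\gamma|\le1+\gamma/h$. Consequently

$$Q_h(z)=\tfrac12\big|(I+K/h)^{-1}(I+\beta K)\Lambda^{1/2}x\big|^2\le F(x)\le Q(z).\qquad∎$$

## V. Variations of the model

### A. Partial communication

Let $S$ and $S'$ be disjoint nonempty sets of buses. Let $\phi$ equal $1$ on $S$ and $0$ on $S'$, with $(L\phi)_k=0$ at all other buses. The effective resistance between the sets is $R(S,S')=1/(\phi^\top L\phi)$.

**Corollary 1.** *Suppose that the output of some bus $i\in S$ depends only on the frequencies, costs and capacities in $S$, and that the output of some bus $j\in S'$ depends only on those in $S'$. The other buses may use any information. For every $h$-fast scheme of this kind, the lower bounds of Theorem 2 hold with $R$ replaced by $R(S,S')$, including in (3).*

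*Proof.* The maximum principle gives $0\le\phi\le1$. Hence $L\phi$ is nonnegative on $S$ and nonpositive on $S'$, and $\|L\phi\|=\phi^\top L\phi=1/R(S,S')$. Repeat the proof of Theorem 2 with these $i$, $j$ and $\phi$. All data in $S$ agree with the first experiment, and all data in $S'$ agree with the second. Buses $i$ and $j$ therefore obey their rules, and the other buses are uncontrollable. ∎

For example, suppose that link failures split the communication network into two components, joined by power lines of total susceptance $B_{\rm cut}$. Over all costs, every $h$-fast scheme then has worst-case gap at least $h\delta^2/(4B_{\rm cut})$. It was observed in [1], for one controller, that failures across weak power lines are the most costly. Corollary 1 gives a quantitative lower bound for all $h$-fast controllers.

### B. Sinusoidal power flows

Suppose that line $l=(j,k)$ carries $B_l\sin\eta_l$, where $\eta_l=\eta_l^0-(y_j-y_k)$ is its angle difference and $|\eta_l^0|<\pi/2$. Let $L^0$ be the Laplacian with weights $B_l\cos\eta_l^0$, and let $R^0$ be its largest effective resistance.

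**Corollary 2.** *Consider a trajectory of this model under the control (2) and an admissible perturbation. Suppose that $|\eta_l(t)|\le\pi/2$ for all lines and all sufficiently large $t$. Then Theorem 1(a) holds for this trajectory with $R$ replaced by $2R^0$, including in (3).*

*Proof.* Continue the sine function outside $[-\pi/2,\pi/2]$ with slope one. From some time on, the trajectory solves the modified equations.

The cosine is concave and nonnegative on $[-\pi/2,\pi/2]$. Its average between $\eta_l^0$ and any other point of this interval is therefore at least $\frac12\cos\eta_l^0$. Hence every secant slope of the modified sine from $\eta_l^0$ is at least $\frac12\cos\eta_l^0$.

The term $\frac12y^\top Ly$ in $W$ is now replaced by a sum of strictly convex, continuously differentiable functions of the differences $y_j-y_k$. This sum is at least $\frac14y^\top L^0y$. Thus $W$ still has compact sublevel sets, and its minimizers differ by multiples of $\mathbf 1$. The rest of the proof of Lemma 1 applies from any initial state, so the trajectory settles.

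At a minimizer, (4) holds with a Laplacian $L'$ whose weights are $B_l$ times the secant slopes. We use the tangent slope on lines whose angle is unchanged. Since $L'\succeq L^0/2$, its effective resistances are at most $2R^0$. Apply (9), (10) and Lemma 2 to $L'$, and note that both bounds increase with $R$. ∎

## VI. Numerical examples

The following values are evaluations of the formulas above.

### A. Cost vs. network topology

Take ten buses, unit susceptances, quadratic costs and a step at one bus. The last two columns are in units of $h(\Delta p)^2$.

| Network | $\lambda_2$ | $R$ | Bound of [1] | Exact worst case |
|---|---|---|---|---|
| Path | 0.0979 | 9 | 408.6 | 1.125 |
| Ring | 0.382 | 2.5 | 104.7 | 0.3125 |
| Star | 1 | 2 | 40 | 0.25 |
| Complete | 10 | 0.2 | 4 | 0.025 |

### B. Cost vs. response time

On the ring, let $a_j=20$ at every bus. Then $A=0.5$ and the optimal cost is $(\Delta p)^2$. To certify a gap of at most 5%, the bound of [1] needs $h<4.8\times10^{-4}$. Theorem 1(a) permits $h=0.4$, for which $s=1/8$ and the relative gap is at most $4/81$. Since $T_h$ is inversely proportional to $h$, the certified response is more than 800 times faster.

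## VII. Conclusion

In the DC model, the worst-case excess cost of decentralized integral control depends on the network only through its largest effective resistance, and we found its exact value. Over convergent perturbations, no deterministic local scheme that is at least as fast in mean response time does better. For fixed quadratic costs, integral control also has the pointwise smallest nontrivial transfer guarantee. We have not determined whether Corollary 1 is tight under partial communication, or how measurement errors change the tradeoff.
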